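\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{definition}{\bf Definition}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\tO}{\tilde O}
\newcommand{\mc}{\mathcal}
\newcommand{\tp}{^\intercal}
\newcommand{\Reg}{\mathrm{Reg}}

\title{\LARGE\bf Learning to control on encrypted data at multiplicative depth one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the multiplicative depth that a server needs in order to learn an optimal controller from encrypted measurements. The client owns a noisy, partially observed, possibly unstable linear system, which is an unknown member of a known compact set of minimal systems with stable predictors. The client only encrypts outputs and decrypts inputs. For i.i.d.\ nondegenerate sub-Gaussian innovations and a known horizon $T$, we prove that depth one and $O(\log T)$-bit plaintexts suffice for $\tO(\sqrt T)$ regret with high probability. This is the worst-case order even without encryption. We use no bootstrapping, no re-encryption and no initial stabilizing controller. Conversely, at depth zero the regret is linear already on a pair of scalar systems. The main idea is that the plant itself can refresh ciphertexts. A value applied as an input returns from the sensor freshly encrypted, and a feedback code removes the noise and the unknown dynamics that it met on the way. Under bounded disturbances, a quadratic controller can thereby evaluate any Boolean circuit in a constant number of time steps per gate.
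\end{abstract}

\section{Introduction}

In Control as a Service, a client hands the design and the execution of a controller to a cloud provider. The service is most valuable when the client has no model of its system. This is also when it is most intrusive, since the provider must learn from raw measurements. Homomorphic encryption can keep these measurements private.

The cost of homomorphic encryption is governed by the multiplicative depth of the computation, and learning appears to be deep. It involves matrix inversions and Riccati equations, followed by a controller that is itself recursive. Alexandru, Tsiamis and Pappas~\cite{ATP} designed an online data-driven controller around this difficulty. Their circuit has depth $2t+4$ after $t$ new samples. To keep it running, the client inverts a Schur complement for each new sample, re-encrypts the control input, and periodically refreshes an encrypted inverse matrix. Their work raises a basic question: \emph{how much depth, and how much help from the client, does learning to control really need?} For the linear quadratic problem stated below, we show that it needs one level of multiplications and no help.

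\subsection{Related work}
Bootstrapping~\cite{Gentry} allows any learning algorithm to run on ciphertexts, at a high computational cost and, for unbounded depth, under a circular security assumption. Dedicated designs exist for data-driven control~\cite{ATP,Lasso}, reinforcement learning~\cite{Suh} and system identification~\cite{Adamek}. They rely on deep circuits or on assistance from key holders. We know of no earlier regret guarantee for an unknown system at constant depth without bootstrapping or such assistance.

Low depth is better understood when the controller is \emph{given}. The options include re-encrypting the input~\cite{KSH,Teranishi}, resets~\cite{Murguia}, finite impulse responses~\cite{FIR} and integer state matrices~\cite{KSSJ,LLK}; see the comparison in~\cite{Schlor}. Our auxiliary Lemma~\ref{lem:window} borrows from~\cite{KSSJ} the idea of making a power of the state matrix integral in a periodic implementation.

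Without encryption, regret of order $\sqrt T$, up to logarithms, is attained by certainty equivalence and related methods~\cite{Mania,Lale}. Recently, Liu~\cite{Liu} classified the minimax rates on compact affine families with no common stabilizer. The order $\sqrt T$ of the expected regret cannot be improved in general~\cite{SF,ZS}. Our statistical steps are standard: growing pulses as in~\cite{CH,Liu}, regression on the predictor form as in~\cite{Lale}, and certainty equivalence. What is new is that polynomials of degree two can carry them out.

Three further ideas come from elsewhere. Sahai and Mitter~\cite{SM} use a plant as a communication channel from the controller to the sensor. Retransmitting a magnified error is the code of Schalkwijk and Kailath~\cite{SK}. Iterated cubics are used in~\cite{CKK,Bleach} to compare encrypted numbers and to clean encrypted bits.

\subsection{Contributions}
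We consider an unknown minimal system with a stable predictor, taken from a known compact set. We obtain the following.
\begin{itemize}
\item A method to evaluate any Boolean circuit through the plant, at depth one and with bounded signals, under arbitrary bounded disturbances (Theorem~\ref{thm:circuit}).
\item A depth-one controller with $\tO(\sqrt T)$ regret with high probability, for a known horizon and i.i.d.\ nondegenerate sub-Gaussian innovations (Theorem~\ref{thm:main}). Neither the plant nor its optimal controller has to be stable.
\item A linear lower bound on the regret at depth zero, for two scalar systems and every plaintext modulus (Theorem~\ref{thm:lower}).
\item Privacy against a semi-honest server, from semantic security and correctness of the scheme alone (Theorem~\ref{thm:privacy}).
\end{itemize}
These results concern feasibility and rates. The constants are large, and we report no implementation.

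\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_\Psi^2=v\tp\Psi v$, $\dagger$ for the pseudo-inverse and $\mathbf 1_j$ for the $j$-th unit vector. The entrywise representative of $v$ modulo $\Lambda$ in $[-\Lambda/2,\Lambda/2)$ is $[v]_\Lambda$. For a horizon $T$, let $\ell=\lceil\log_2T\rceil$. Constants, including those in $O(\cdot)$, depend only on the data $\Theta,\sigma,Q,R$ defined below. The symbol $\tO(\cdot)$ also hides fixed powers of $\ell$.

\section{Problem formulation}

The client owns a system in innovation form,
\begin{equation}\label{eq:system}
x_{t+1}=Ax_t+Bu_t+Le_t,\qquad y_t=Cx_t+e_t,\qquad x_0=0,
\end{equation}
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. This is the steady-state Kalman representation of a system with process and measurement noise. The choice $C=I$, $L=A$ gives the fully observed system $y_{t+1}=Ay_t+Bu_t+e_{t+1}$. With $\bar A=A-LC$, we have the predictor form
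\begin{equation}\label{eq:predictor}
x_{t+1}=\bar Ax_t+Ly_t+Bu_t.
\end{equation}

\begin{assumption}[Systems]\label{as:system}
The unknown $\theta=(A,B,C,L)$ lies in a known compact set $\Theta$. For every member of $\Theta$, $(A,B)$ is controllable, $(A,C)$ is observable and $\bar A$ is Schur stable.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
The $e_t$ are i.i.d.\ with zero mean and unknown law. For a known $\sigma\ge1$, their covariance satisfies $\Sigma\succeq\sigma^{-2}I$, and $\mathbb E\exp(v\tp e_t)\le\exp(\sigma^2\|v\|^2/2)$ for all $v$.
\end{assumption}

\noindent\textbf{Control requirements.}
Fix rational weights $Q,R\succ0$. Let $P$ be the stabilizing solution of
\[
P=C\tp QC+A\tp\Pi A,\qquad \Psi=R+B\tp PB,\quad \Gamma=\Psi^{-1}B\tp P,\quad \Pi=P-\Gamma\tp\Psi\Gamma.
\]
When $\theta$ is known, the optimal input is $u_t^*=-\Gamma(\bar Ax_t+Ly_t)$. It has average cost $J^*=\mathrm{tr}((Q+L\tp\Pi L)\Sigma)$, and it is generated by the controller $\xi_{t+1}=A_c\xi_t+B_cy_t$, $u_t=C_c\xi_t+D_cy_t$ with
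\begin{equation}\label{eq:opt}
[A_c\;\;B_c]=(I-B\Gamma)[\bar A\;\;L],\qquad [C_c\;\;D_c]=-\Gamma[\bar A\;\;L].
\end{equation}
The matrix $A_c$ may be unstable. We want a small regret
\[
\Reg_T=\sum_{t<T}\big(y_t\tp Qy_t+u_t\tp Ru_t-J^*\big).
\]
Completing the square in $u_t$ gives, for any causal inputs,
\begin{equation}\label{eq:square}
\Reg_T=\sum_{t<T}\|u_t-u_t^*\|_\Psi^2-x_T\tp Px_T+\sum_{t<T}\mathsf m_t,
\end{equation}
where $\mathsf m_t=2x_t\tp(C\tp Q+A\tp\Pi L)e_t+e_t\tp(Q+L\tp\Pi L)e_t-J^*$ has zero mean given the past.

\smallskip\noindent\textbf{Privacy requirements.}
The server is semi-honest. It knows $\Theta,\sigma,Q,R,T$ and should learn nothing further about $\theta$ or the signals. Section~\ref{sec:privacy} gives the formal statement.

\smallskip\noindent\textbf{Efficiency requirements.}
The client should do only what a static encrypted feedback already requires of it. We describe this on the level of plaintexts.

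\begin{definition}[Protocol]\label{def:protocol}
A protocol has a sensor resolution $\Delta>0$, an actuator range $\Lambda>0$ and a plaintext modulus $q$. At time $t$, the sensor encrypts $\bar y_t=\lfloor y_t/\Delta+1/2\rfloor$ modulo $q$. The server evaluates a vector $f_t$ of integer polynomials on the ciphertexts of $\bar y_{0:t}$. The actuator decrypts the result and applies
\begin{equation}\label{eq:protocol}
u_t=\big[(\Lambda/q)\,f_t(\bar y_{0:t})\big]_\Lambda .
\end{equation}
The coefficients of $f_t$ may depend on $t$ and on the server's coins, but not on $\theta$ or the noise. The protocol has \emph{depth zero} if all $f_t$ have degree at most one, and \emph{depth one} if they have degree at most two.
\end{definition}

The depth refers to the whole history, not to a single time step. In particular, the server never receives a fresh encryption of $u_t$. We write $\hat y_t=\Delta\bar y_t$.

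\section{The depth of encryption-aware learning}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:system} and~\ref{as:noise} hold. For every sufficiently large $T$ and every integer $q\ge T^4$, there is a protocol of depth one, with $\Lambda=O(\sqrt\ell)$, that has the following properties.
\begin{itemize}
\item[a)] For every admissible system and noise law, with probability at least $1-T^{-2}$,
\[
\max_{t<T}\|x_t\|=O(\sqrt\ell),\qquad\sum_{t<T}\|u_t-u^*_t\|^2=\tO(\sqrt T),\qquad \Reg_T\le\tO(\sqrt T).
\]
\item[b)] Every $f_t$ has $\tO(\sqrt T)$ monomials. From a time $t_f=\tO(\sqrt T)$ on, it has $\tO(T^{1/4})$ monomials.
\item[c)] If $A_c$ has no eigenvalue on the unit circle for any $\theta\in\Theta$, then we can take $t_f=\sqrt T+\tO(1)$, with $\tO(1)$ monomials from $t_f$ on.
\end{itemize}
\end{theorem}

In case c), $\sqrt T$ of the first $t_f$ steps are ordinary exploration. Only polylogarithmically many steps are spent on overcoming the depth restriction. This case includes fully observed systems, for which $A_c=0$.

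Depth zero is what additively homomorphic encryption offers directly. The reduction modulo $\Lambda$ in~\eqref{eq:protocol} makes even such a controller nonlinear, but this does not suffice.

\begin{theorem}\label{thm:lower}
Consider the two scalar systems $\theta=(a,1,1,a)$, $a=\pm1/2$, with standard Gaussian noise and $Q=R=1$. There is $c>0$ such that, for all sufficiently large $T$ and all $\Delta,\Lambda,q$, every protocol of depth zero has $\Pr(\Reg_T\ge cT)\ge1/3$ on one of the two systems.
\end{theorem}

The proof of Theorem~\ref{thm:main} is constructive and occupies the next two sections. Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}.

\section{Co-design: computing through the plant}\label{sec:plant}

We call a real polynomial of degree at most two in the past measurements $\hat y_s$ a \emph{quadratic}, provided its coefficients do not depend on $\theta$ or the noise. A \emph{register} is a quadratic of degree at most one. Inequalities on quadratics refer to their values on the actual trajectory, which the server does not see. Two registers can be multiplied, but the product cannot be multiplied again. Our task is therefore to turn a quadratic into a register with nearly the same value.

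In this section we ignore the modulus. The server chooses a vector $\tilde u_t$ of quadratics, the \emph{nominal input}, and we assume only that, for a known $E$,
\begin{equation}\label{eq:bounded}
\|e_t\|\le E,\qquad\|\hat y_t-y_t\|\le E,\qquad\|u_t-\tilde u_t\|\le E .
\end{equation}

\subsection{The plant as a channel}
Divide time into \emph{slots} of $2n$ steps. In the first half of slot $k$, the nominal input is zero and the measurements are stacked into $Y_k\in\mathbb R^{pn}$. The nominal inputs of the second half are stacked into $U_k\in\mathbb R^{mn}$. Let $\mc O$ be the $n$-step observability matrix and $\mc C=[A^{n-1}B\;\cdots\;B]$. Then $Y_k=\mc Ox_{2nk}+O(E)$ and $x_{2n(k+1)}=A^{2n}x_{2nk}+\mc CU_k+O(E)$. Since $\mc O$ is injective, there is a constant $c_0$ such that
\begin{equation}\label{eq:lifted}
Y_{k+1}=\Phi Y_k+HU_k+D_k,\qquad \Phi=\mc OA^{2n}\mc O^\dagger,\quad H=\mc{OC},\quad \|D_k\|,\|Y_0\|\le c_0E.
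\end{equation}
All signals in slot $k$ are $O(\|Y_k\|+\|U_k\|+E)$.

By compactness, there are constants $\mu\ge1$ and $\beta_0>0$ such that $\|H\|_F\le\mu$, $\|\Phi\|\le\mu$ and
\[
\beta:=\|H\|_F^2/(4\mu^2)\in[\beta_0,1/4]\quad\text{on }\Theta.
\]
Set $\eta=\beta_0/(2mpn^2)$. To \emph{send} a vector $v_k$ of quadratics, the server uses
\[
U_k=K_kY_k+a_kv_k
\]
and takes the \emph{reading} $o_k=Y_{k+1}/a_k$. The reading is a vector of registers, and it is available before $U_{k+1}$ is due. The gains and amplitudes are
\begin{align*}
K_k&=0,& a_k&=(2c_0E/\eta')(4\mu^2/\eta')^{k+1}&&\text{for }k<k_0,\\
K_k&=\tilde K,& a_k&=\max\{a_{k-1}/2,\;2c_0E/\eta\}&&\text{for }k\ge k_0.
\end{align*}
The constants $\eta'\le\eta$ and $k_0$, and the matrix of registers $\tilde K$, are chosen in Lemma~\ref{lem:stab} so that
\begin{equation}\label{eq:Kgood}
\|\Phi+H\tilde K\|\le\eta/(8\mu).
\end{equation}
In both regimes, $U_k$ has degree at most two.

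\begin{lemma}\label{lem:channel}
Suppose that $\|v_j\|\le1$ for $j\le k$, and that~\eqref{eq:Kgood} holds if $k\ge k_0$. Then $\|Y_{k+1}\|\le2\mu a_k$ and $\|o_k-Hv_k\|\le\eta$. For $k<k_0$, the last bound improves to $\eta'$.
\end{lemma}
\begin{proof}
We use induction, starting from $\|Y_0\|\le2\mu a_{-1}$. By~\eqref{eq:lifted},
\[
o_k-Hv_k=(\Phi+HK_k)Y_k/a_k+D_k/a_k.
\]
For $k<k_0$, the first term has norm at most $2\mu^2a_{k-1}/a_k=\eta'/2$, and the second at most $\eta'/2$. For $k\ge k_0$, we have $a_{k-1}\le2a_k$, and each term has norm at most $\eta/2$. Finally, $\|o_k\|\le\mu+\eta\le2\mu$.
\end{proof}

\subsection{Refreshing a value}
A message $v$ returns as $Hv$ plus an error of constant size. The server cannot divide by $H$, and it does not know the sign of any entry. We remove the signs by sending the message through each entry twice, and we remove the error by feedback.

\begin{lemma}[Refresh]\label{lem:refresh}
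Let $z$ be a quadratic with $|z|\le z_{\max}$, and let $0<\epsilon\le z_{\max}/2$. In $O(\log(z_{\max}/\epsilon))$ slots, the server obtains a register $r$ with $O(\log(z_{\max}/\epsilon))$ terms and $|r-z|\le\epsilon$. All messages have norm at most one. This holds before slot $k_0$, and also afterwards if~\eqref{eq:Kgood} holds.
\end{lemma}
\begin{proof}
\textbf{Step a).} Let $v$ be a scalar quadratic with $|v|\le1$. For each of the $mpn^2$ positions $(i,j)$ in $H$, do the following. Send $v\mathbf 1_j$, and let $g_{ij}$ be the $i$-th entry of the reading divided by $2\mu$. Then $|g_{ij}|\le1$. Send $g_{ij}\mathbf 1_j$, and let $g'_{ij}$ be the $i$-th entry of the new reading divided by $2\mu$. With $\bar H=H/(2\mu)$, Lemma~\ref{lem:channel} gives
\[
|g_{ij}-\bar H_{ij}v|\le\eta/2,\qquad |g'_{ij}-\bar H_{ij}g_{ij}|\le\eta/2.
\]
Hence $|g'_{ij}-\bar H_{ij}^2v|\le\eta$. The register $\mathrm{Echo}(v)=\sum_{i,j}g'_{ij}$ therefore satisfies
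\begin{equation}\label{eq:echo}
|\mathrm{Echo}(v)-\beta v|\le\beta_0/2.
\end{equation}
The gain $\beta$ is still unknown, but it is positive.

\textbf{Step b).} Let $\rho=1-\beta_0/2$ and $\epsilon_j=z_{\max}\rho^j$. Define
\[
r_0=0,\qquad r_{j+1}=r_j+\epsilon_j\,\mathrm{Echo}\big((z-r_j)/\epsilon_j\big).
\]
Every $r_j$ is a register, so every message is a quadratic. If $|z-r_j|\le\epsilon_j$, then~\eqref{eq:echo} applies and
\[
|z-r_{j+1}|\le(1-\beta)\epsilon_j+\beta_0\epsilon_j/2\le\epsilon_{j+1}.
\]
Stop at the first $j$ with $\epsilon_j\le\epsilon$.
\end{proof}

\subsection{Stabilization}
Before slot $k_0$ the amplitudes grow geometrically. We use this regime for one computation of constant length.

\begin{lemma}\label{lem:stab}
There are constants $\eta'$ and $k_0$ such that the first $k_0$ slots produce registers $\tilde K$, with $O(1)$ terms each, that satisfy~\eqref{eq:Kgood}.
\end{lemma}
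\begin{proof}
Since $\mc C$ is surjective, $HH^\dagger=\mc{OO}^\dagger$, so $HH^\dagger\Phi=\Phi=\Phi HH^\dagger$. Thus $K=-H^\dagger(\Phi H)H^\dagger$ satisfies $\Phi+HK=0$. The matrix $H$ has rank $n$ throughout $\Theta$, so its nonzero singular values are bounded below. Hence the series
\[
H^\dagger=\mu^{-2}\sum_{j\ge0}(I-\mu^{-2}H\tp H)^jH\tp
\]
converges uniformly. Truncating it gives a fixed polynomial map $\pi$ with $\|\pi(H,\Phi H)-K\|\le\eta/(16\mu^2)$ on $\Theta$.

Fix a sequence of scalar additions and multiplications that evaluates $\pi$. Choose $z_{\max}$ so that its inputs and intermediate values are at most $z_{\max}-1$ in magnitude on $\Theta$. By uniform continuity, there is $\epsilon\in(0,1/2)$ with the following property. Perturbing each input and each intermediate result by at most $\epsilon$ keeps all values within $z_{\max}$, and changes the output by at most $\eta/(16\mu^2)$. Set $\eta'=\min\{\eta,\epsilon/(2\mu)\}$.

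For each $j$, send $\mathbf 1_j$ in one slot $k$, and $0$ in the next. By Lemma~\ref{lem:channel} and~\eqref{eq:lifted}, the registers $Y_{k+1}/a_k$ and $Y_{k+2}/a_k$ are within $2\mu\eta'\le\epsilon$ of $H\mathbf 1_j$ and $\Phi H\mathbf 1_j$. Evaluate $\pi$ on these registers, refreshing to accuracy $\epsilon$ after every operation. This takes a constant number $k_0$ of slots in total. The result satisfies $\|\Phi+H\tilde K\|\le\mu\|\tilde K-K\|\le\eta/(8\mu)$.
\end{proof}

Consequently $\sup_ka_k=O(E)$, and the channel can be used indefinitely with all signals $O(E)$.

\subsection{Evaluating Boolean circuits}

\begin{lemma}[Sign]\label{lem:sign}
Let $0<\epsilon\le1/100$, and let $z$ be a quadratic with $9\epsilon\le|z|\le6/5$. In $O(\log^2(1/\epsilon))$ slots, the server obtains a register $\mathrm{Sign}_\epsilon(z)$ that has $O(\log(1/\epsilon))$ terms and is within $3\epsilon$ of the sign of $z$.
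\end{lemma}
\begin{proof}
All refreshes use $z_{\max}=2$ and accuracy $\epsilon/2$. Refresh $z$ into $s$. Then repeatedly refresh $s^2$ into $r$, and $(3s-sr)/2$ into the new $s$. While $|s|\le5/4$, one round applies the map $s\mapsto(3s-s^3)/2$ with error at most $\epsilon$.

By symmetry, let $z>0$, so that initially $s\in[8\epsilon,5/4]$. If $8\epsilon\le s\le3/4$, the new value lies in $[35s/32,1+\epsilon]$. If $|s-1|\le1/4$, the identity $1-(3s-s^3)/2=(1-s)^2(2+s)/2$ shows that the new value is within $|s-1|/2+\epsilon$ of $1$. So a fixed number $O(\log(1/\epsilon))$ of rounds suffices.
\end{proof}

\begin{theorem}\label{thm:circuit}
Let Assumption~\ref{as:system} and~\eqref{eq:bounded} hold. After a start-up of $O(1)$ steps, the server can perform the following task any number of times, with all states and inputs $O(E)$.

Take $k$ quadratics whose values are integers in $[0,2^b)$. Take a circuit of $S$ NAND gates that maps their bits to the bits of numbers $\gamma_1,\dots,\gamma_{k'}\in2^{-b}\mathbb Z\cap[0,1)$. In $O(S+(k+k')b^3)$ time steps, the server obtains registers $r_i$ with $O(b^2)$ terms and $|r_i-\gamma_i|\le2^{-b}$. Each nominal input consists of quadratics with $O(b^2)$ monomials, in addition to those of at most one of the $k$ given quadratics.
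\end{theorem}
\begin{proof}
The start-up is Lemma~\ref{lem:stab}. Represent the bits $1$ and $0$ by registers near $+1$ and $-1$, and let $\epsilon=2^{-b}/100$.

\textbf{Step a): inputs.} Let $z$ be one of the given quadratics. For $i=b-1,\dots,0$, set
\[
s_i=\mathrm{Sign}_\epsilon\Big(2^{-b}\Big(z-\sum_{j>i}2^j\frac{1+s_j}2-2^i+\frac12\Big)\Big).
\]
If the $s_j$ with $j>i$ were exact, the argument would have magnitude in $[50\epsilon,1/2]$, and its sign would encode bit $i$ of $z$. Here we use that $z$ is an integer. Errors of $3\epsilon$ in the $s_j$ move the argument by at most $3\epsilon/2$. By induction, every $s_i$ is correct to within $3\epsilon$.

\textbf{Step b): gates.} Let $s,s'$ represent bits to within $0.03$. Then the quadratic $1-(1+s)(1+s')/2$ represents their NAND to within $0.07$. Applying $\mathrm{Sign}_{1/100}$ gives a register with error at most $0.03$, in $O(1)$ slots.

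\textbf{Step c): outputs.} Apply $\mathrm{Sign}_\epsilon$ to the $b$ bits of $\gamma_i$, obtaining $s_1,\dots,s_b$. The register $r_i=\sum_j2^{-j}(1+s_j)/2$ has error at most $3\epsilon/2$.

The counts of steps and monomials follow from Lemmas~\ref{lem:refresh} and~\ref{lem:sign}.
\end{proof}

The length of every routine above is fixed in advance. The server never branches on a private value.

\section{Online feedback encrypted solution}\label{sec:solution}

Choose $E=O(\sqrt\ell)$, with $E\ge\sqrt m+\sqrt p+1$, so that the event
\[
\mc E=\{\|e_t\|\le E\text{ for all }t<T\}
\]
has probability at least $1-T^{-3}$. Let $\Delta=2^{-\ell}$. Let $\Lambda\ge1$ be a power of two of order $E$, fixed below, and define $b$ by $2^b=2^{5\ell}\Lambda$. Throughout, $T$ is sufficiently large.

\subsection{Collecting samples}
After the start-up, the server sends zero messages. For $\tau=2n\lceil\sqrt T/(2n)\rceil$ steps, starting at $t_1=2n(k_0+1)$, it adds independent uniform probes $\omega_t\in\{\pm1\}^m$ to all nominal inputs. In~\eqref{eq:bounded}, the probes count as input errors.

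Choose $h=O(\ell)$ with $h\ge2n$ and $\|C\bar A^h\|\le1/T$ on $\Theta$. Let $\mc I=\{t_1+h+2n,\dots,t_1+\tau-1\}$. For $t\in\mc I$, let $\psi_t$ stack $(\bar y_s,\omega_s)$ over $t-h-2n\le s\le t$. The \emph{statistics} are the entries of
\[
G_j=\sum_{t\in\mc I,\ t\equiv j\bmod 2n}\psi_t\psi_t\tp,\qquad0\le j<2n,
\]
together with the $O(1)$ integer measurements that appear in $\tilde K$. They are $\tO(1)$ integer-valued quadratics, each with $O(\tau)$ monomials.

\begin{lemma}\label{lem:id}
Suppose that, on $\mc E$, the applied inputs are within $1/T$ of the nominal ones (probes included) up to time $t_1+\tau$. A circuit with $\tO(1)$ gates maps the statistics to matrices $(\hat A_c,\hat B_c,\hat C_c,\hat D_c)$ with $O(\ell)$-bit dyadic entries. With probability $1-O(T^{-3})$, these matrices are within $\tO(T^{-1/4})$ of $(\Xi A_c\Xi^{-1},\Xi B_c,C_c\Xi^{-1},D_c)$, for some $\Xi$ with $\|\Xi\|+\|\Xi^{-1}\|=O(1)$.
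\end{lemma}

The proof uses standard identification arguments and is given in Appendix~\ref{app:id}.

\subsection{Running the learned controller}
The server cannot run the recursion of the learned controller, because each multiplication by $\hat A_c$ raises the degree. Nor can it truncate the impulse response, which may grow. Instead, we perturb the controller so that its impulse response is finite \emph{modulo} $\Lambda$.

\begin{lemma}\label{lem:window}
Let $\hat A_c,\hat B_c,\hat C_c,\hat D_c$ have norm $O(1)$ and $O(\ell)$-bit dyadic entries, and let $N=\lceil T^{1/4}\rceil$. A circuit with $\tO(N^2)$ gates computes from them matrices $\gamma_{j,k}$, for $0\le j<N$ and $0\le k<(b+1)N$, with entries in $2^{-b}\mathbb Z\cap[0,1)$ and the following property. For every integer sequence $\bar y_0,\bar y_1,\dots$, extended by zero to negative times, there are real vectors $\xi_{t+1}$ and $u^c_t$, depending only on $\bar y_{0:t}$, such that $\xi_0=0$ and
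\begin{gather}
\begin{bmatrix}\xi_{t+1}\\u^c_t\end{bmatrix}=\begin{bmatrix}\hat A_c&\hat B_c\\\hat C_c&\hat D_c\end{bmatrix}\begin{bmatrix}\xi_t\\\hat y_t\end{bmatrix}+\tO(T^{-1/4})\,\nu_t,\qquad\nu_t=\max_{s\le t}(\|\xi_s\|+\|\hat y_s\|),\label{eq:shadow}\\
u^c_t\equiv\Lambda\sum_k\gamma_{t\bmod N,\,k}\,\bar y_{t-k}\pmod\Lambda.\label{eq:window}
\end{gather}
If $\hat A_c$ lies in a fixed compact set of matrices with no eigenvalue on the unit circle, the same holds with $N=O(\ell)$.
\end{lemma}

The proof is given in Appendix~\ref{app:window}. Algorithm~\ref{alg:main} assembles the nominal inputs.

\begin{algorithm}[ht]
\caption{Online data-driven control at depth one}\label{alg:main}
\begin{algorithmic}[1]
\State Obtain the stabilizing registers $\tilde K$ by Lemma~\ref{lem:stab}.
\State Apply the probes for $\tau$ steps and form the statistics.
\State Run the circuits of Lemmas~\ref{lem:id} and~\ref{lem:window} through the plant, by Theorem~\ref{thm:circuit}. This gives matrices of registers $r_{j,k}$ that are entrywise within $2^{-b}$ of $\gamma_{j,k}$. Let $t_f$ be the first slot boundary at which they are available.
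\State For $t\ge t_f$, use $\tilde u_t=\Lambda\sum_{k\le t-t_f}r_{(t-t_f)\bmod N,\,k}\,\bar y_{t-k}$, where $k$ also satisfies $k<(b+1)N$.
\end{algorithmic}
\end{algorithm}

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Step a): complexity and rounding.} The circuit in line 3 has $\tO(1)$ inputs, and $\tO(N^2)$ gates and outputs. So $t_f=\tau+\tO(N^2)$. The nominal inputs have $\tO(\sqrt T)$ monomials before $t_f$, and $\tO(N)$ afterwards. This gives part b). In case c), the matrices $\hat A_c$ from Lemma~\ref{lem:id} lie, on its success event, in a fixed compact set with no eigenvalue on the unit circle. We may then take $N=O(\ell)$, which gives part c).

To define $f_t$, write $(q/\Lambda)\tilde u_t$ as a polynomial in $\bar y_{0:t}$ and round each coefficient to an integer. As long as all outputs so far are $O(E)$, every monomial is $\tO(T^2)$. Hence
\begin{equation}\label{eq:round}
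\|(\Lambda/q)f_t-\tilde u_t\|=\tO(T^{5/2}/q)\le1/T.
\end{equation}

\textbf{Step b): before $t_f$.} Work on $\mc E$. The bounds $O(E)$ of Section~\ref{sec:plant} do not involve $\Lambda$. We choose $\Lambda/E$ large enough that $[\cdot]_\Lambda$ does not alter inputs of that size. By induction on $t$, \eqref{eq:bounded} and~\eqref{eq:round} hold and all signals are $O(E)$ up to time $t_f$. The statistics are $\tO(T^{5/2})$, so they lie in $[0,2^b)$ after a shift by $2^{b-1}$. Thus Theorem~\ref{thm:circuit} and Lemma~\ref{lem:id} apply, and $\sum_{t<t_f}\|u_t-u_t^*\|^2=\tO(\sqrt T)$.

\textbf{Step c): after $t_f$.} Work also on the success event of Lemma~\ref{lem:id}. Apply Lemma~\ref{lem:window} with time origin $t_f$, and set
\[
\delta_t=x_t-\Xi^{-1}\xi_t,\qquad\vartheta_t=\max_{t_f\le s\le t}(\|x_s\|+\|\delta_s\|).
\]
We prove by induction that $\vartheta_t\le2c_1E$, for a constant $c_1\ge1$ specified below.

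Assume this bound at time $t$. The errors in the registers change $\tilde u_t$ by $\Lambda2^{-b}\tO(NT)\le1/T$. By~\eqref{eq:window} and~\eqref{eq:round}, $u_t=[u^c_t+O(1/T)]_\Lambda$. By~\eqref{eq:shadow}, $u^c_t=O(c_1E)$. If $\Lambda/E$ is large enough compared with $c_1$, then $u_t=u^c_t+O(1/T)$. Combining~\eqref{eq:predictor}, \eqref{eq:opt} and~\eqref{eq:shadow} with Lemma~\ref{lem:id} yields
\begin{equation}\label{eq:loop}
\begin{aligned}
u_t-u_t^*&=\Gamma\bar A\delta_t+d_t,\qquad\qquad \delta_{t+1}=\bar A\delta_t+d'_t,\\
x_{t+1}&=(A-B\Gamma A)x_t+(I-B\Gamma)Le_t+B(u_t-u^*_t),
\end{aligned}
\end{equation}
where $\|d_t\|,\|d_t'\|\le\varepsilon(\vartheta_t+E)$ and $\varepsilon=\tO(T^{-1/4})$.

The matrices $\bar A$ and $A-B\Gamma A$ are exponentially stable, uniformly on $\Theta$, and $\delta_{t_f}=x_{t_f}=O(E)$. So there is $c_1$, independent of $\Lambda$, such that $\vartheta_{t_f}\le c_1E$ and such that~\eqref{eq:loop} up to time $t$ implies
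\[
\vartheta_{t+1}\le c_1E+c_1\varepsilon(\vartheta_t+E).
\]
We fix $\Lambda$ after $c_1$. For large $T$ we have $c_1\varepsilon\le1/4$, and the induction closes. The first line of~\eqref{eq:loop} now gives, for a constant $\rho_0<1$,
\begin{equation}\label{eq:final}
\|u_t-u_t^*\|=O\big(E\rho_0^{\,t-t_f}+E\varepsilon\big).
\end{equation}
The squares sum to $\tO(1+T\varepsilon^2)=\tO(\sqrt T)$.

\textbf{Step d): regret.} On the events above, $\|x_t\|\le cE$ for a constant $c$. By Lemma~\ref{lem:conc} in Appendix~\ref{app:id}, the sum of the $\mathsf m_t$ over the times $t<T$ with $\|x_t\|\le cE$ is $\tO(\sqrt T)$, except with probability $T^{-4}$. Identity~\eqref{eq:square} and a union bound give part a). \hfill$\qedsymbol$

\section{Privacy of the encrypted algorithm}\label{sec:privacy}

We need a semantically secure public-key scheme with plaintext space $\mathbb Z_q$ that evaluates the $f_t$ correctly, except with negligible probability. One choice is the somewhat homomorphic Ring-LWE scheme of~\cite{BV}. A product of two ciphertexts consists of three ring elements and is decrypted directly, so no evaluation key is published. If $q$ is polynomial in $T$, a ciphertext modulus polynomial in $T$ and the security parameter suffices. Another choice is Paillier encryption with the degree-two transformation of~\cite{CF}, where the reply grows with the number of products.

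\begin{theorem}\label{thm:privacy}
Run the protocol of Theorem~\ref{thm:main} with such a scheme, secure against nonuniform adversaries, and let $T$ be polynomial in the security parameter. For every system and noise sequence, the server's view is computationally indistinguishable from its coins, a public key and $pT$ encryptions of zero. The guarantees of Theorem~\ref{thm:main} hold for the encrypted loop, up to a negligible additional failure probability.
\end{theorem}
\begin{proof}
The point to check is that decrypted values return to the server through the plant. Fix the system, the noise and the server's coins. Definition~\ref{def:protocol} then determines a plaintext sequence $\bar y_{0:T-1}$ that does not depend on the keys. Encrypt this sequence with the keys and randomness of the real execution. The two executions agree until some evaluated $f_t$ decrypts incorrectly, which has negligible probability. Encryptions of a fixed sequence are indistinguishable from encryptions of zero by semantic security.
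\end{proof}

\section{Extensions}

\subsection{Continuous running}
Suppose in addition that $\|e_t\|\le E$ almost surely. Step c) of the proof of Theorem~\ref{thm:main} then holds for all $t\ge t_f$, and $T$ becomes an accuracy parameter. By~\eqref{eq:square}, \eqref{eq:final} and the strong law for bounded martingale differences, with probability at least $1-T^{-2}$ the signals stay bounded forever and
\[
\limsup_{t\to\infty}\Reg_t/t\le\tO(T^{-1/2}).
\]
The modulus remains fixed, and the server stores $\tO(\sqrt T)$ ciphertexts. Ciphertext noise does not accumulate, since each reply is a quadratic of bounded size in ciphertexts produced by the sensor.

\subsection{Expected regret}
Suppose that $A$ is Schur stable throughout $\Theta$. Since $\|u_t\|\le\sqrt m\Lambda/2$ always, every stage cost has second moment $\tO(1)$. By the Cauchy--Schwarz inequality, the failure event of Theorem~\ref{thm:main} contributes $\tO(1)$ to the expected cost. Hence $\mathbb E\,\Reg_T\le\tO(\sqrt T)$.

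\subsection{Other synthesis methods}
Theorem~\ref{thm:circuit} does not depend on what the circuit computes. Any polynomial-time computation on recorded measurements takes polynomially many time steps at depth one. This includes the regularized matrix inverse for which the client is called upon in~\cite{ATP}.

\section{Conclusions and future work}

For the linear quadratic problem considered here, depth one suffices for square-root regret, and depth zero does not suffice for sublinear regret. The reason for the first fact is that a feedback loop already contains a decryption followed by an encryption. The unknown, noisy plant between them can be turned into a reliable refresh.

The price is paid in physical time and actuation. In particular, the start-up amplitudes are exponential in $k_0$, and we have not optimized the dependence on the dimension. Reducing these costs and handling hard constraints are the main steps towards a practical design. It is also open whether depth one attains every faster rate that holds on structured families~\cite{Liu}.

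\begin{thebibliography}{99}
\bibitem{ATP} A. B. Alexandru, A. Tsiamis, and G. J. Pappas, ``Data-driven control on encrypted data,'' arXiv:2008.12671, 2020.
\bibitem{Gentry} C. Gentry, ``A fully homomorphic encryption scheme,'' Ph.D. dissertation, Stanford University, 2009.
\bibitem{Lasso} A. B. Alexandru, A. Tsiamis, and G. J. Pappas, ``Encrypted distributed Lasso for sparse data predictive control,'' arXiv:2104.11632, 2021.
\bibitem{Suh} J. Suh and T. Tanaka, ``SARSA(0) reinforcement learning over fully homomorphic encryption,'' arXiv:2002.00506, 2020.
\bibitem{Adamek} J. Adamek, P. Binfet, N. Schl\"uter, and M. Schulze Darup, ``Encrypted system identification as-a-service via reliable encrypted matrix inversion,'' in \emph{Proc. CDC}, 2024.
\bibitem{KSH} J. Kim, H. Shim, and K. Han, ``Dynamic controller that operates over homomorphically encrypted data for infinite time horizon,'' arXiv:1912.07362, 2019.
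\bibitem{Teranishi} K. Teranishi, T. Sadamoto, and K. Kogiso, ``Input-output history feedback controller for encrypted control with leveled fully homomorphic encryption,'' arXiv:2109.10718, 2021.
\bibitem{Murguia} C. Murguia, F. Farokhi, and I. Shames, ``Secure and private implementation of dynamic controllers using semihomomorphic encryption,'' \emph{IEEE Trans. Autom. Control}, vol. 65, no. 9, 2020.
\bibitem{FIR} N. Schl\"uter, M. Neuhaus, and M. Schulze Darup, ``Encrypted dynamic control with unlimited operating time via FIR filters,'' in \emph{Proc. ECC}, 2021.
\bibitem{KSSJ} J. Kim, H. Shim, H. Sandberg, and K. H. Johansson, ``Method for running dynamic systems over encrypted data for infinite time horizon without bootstrapping and re-encryption,'' in \emph{Proc. CDC}, 2021.
\bibitem{LLK} J. Lee, D. Lee, and J. Kim, ``Stabilization by controllers having integer coefficients,'' arXiv:2505.00481, 2025.
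\bibitem{Schlor} S. Schlor and F. Allg\"ower, ``Comparison and performance analysis of dynamic encrypted control approaches,'' arXiv:2510.17333, 2025.
\bibitem{Mania} H. Mania, S. Tu, and B. Recht, ``Certainty equivalence is efficient for linear quadratic control,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{Lale} S. Lale, K. Azizzadenesheli, B. Hassibi, and A. Anandkumar, ``Adaptive control and regret minimization in linear quadratic Gaussian (LQG) setting,'' arXiv:2003.05999, 2020.
\bibitem{Liu} Z. Liu, ``Minimax regret rates for adaptive LQG control on fixed parameter sets,'' arXiv:2611.01739, 2026.
\bibitem{SF} M. Simchowitz and D. J. Foster, ``Naive exploration is optimal for online LQR,'' in \emph{Proc. ICML}, 2020.
\bibitem{ZS} I. Ziemann and H. Sandberg, ``Regret lower bounds for learning linear quadratic Gaussian systems,'' arXiv:2201.01680, 2022.
\bibitem{CH} X. Chen and E. Hazan, ``Black-box control for linear dynamical systems,'' in \emph{Proc. COLT}, 2021.
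\bibitem{SM} A. Sahai and S. Mitter, ``The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 8, 2006.
\bibitem{SK} J. P. M. Schalkwijk and T. Kailath, ``A coding scheme for additive noise channels with feedback, Part I: No bandwidth constraint,'' \emph{IEEE Trans. Inf. Theory}, vol. 12, no. 2, 1966.
\bibitem{CKK} J. H. Cheon, D. Kim, and D. Kim, ``Efficient homomorphic comparison methods with optimal complexity,'' in \emph{Proc. ASIACRYPT}, 2020.
\bibitem{Bleach} N. Drucker, G. Moshkowich, T. Pelleg, and H. Shaul, ``BLEACH: Cleaning errors in discrete computations over CKKS,'' \emph{J. Cryptology}, vol. 37, 2024.
\bibitem{BV} Z. Brakerski and V. Vaikuntanathan, ``Fully homomorphic encryption from Ring-LWE and security for key dependent messages,'' in \emph{Proc. CRYPTO}, 2011.
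\bibitem{CF} D. Catalano and D. Fiore, ``Using linearly-homomorphic encryption to evaluate degree-2 functions on encrypted data,'' in \emph{Proc. ACM CCS}, 2015.
\bibitem{Burk} D. L. Burkholder, ``Sharp inequalities for martingales and stochastic integrals,'' \emph{Ast\'erisque}, no. 157--158, 1988.
\bibitem{HK} B. L. Ho and R. E. Kalman, ``Effective construction of linear state-variable models from input/output functions,'' \emph{Regelungstechnik}, vol. 14, 1966.
\bibitem{GG} J. von zur Gathen and J. Gerhard, \emph{Modern Computer Algebra}, 3rd ed. Cambridge University Press, 2013.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:id}}\label{app:id}

\subsection{Preliminaries}
Let $\mc F_t$ be generated by the noise and the probes up to time $t$.

\begin{lemma}\label{lem:conc}
Let $X_t$ be real and $\mc F_t$-measurable, with $\mathbb E[X_t\mid\mc F_{t-h-1}]=0$ and $\|X_t\|_{L^\ell}=\tO(1)$. Then a sum of $k$ such terms, at distinct times, is $\tO(\sqrt k)$ with probability at least $1-T^{-4}$.
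\end{lemma}
\begin{proof}
Each residue class of $t$ modulo $h+1$ gives a martingale difference sequence. For such a sequence, Burkholder's inequality~\cite{Burk} states that $\|\sum X_t\|_{L^\ell}\le(\ell-1)\|(\sum X_t^2)^{1/2}\|_{L^\ell}$. By Minkowski's inequality, the full sum has $L^\ell$ norm $\tO(\sqrt k)$. It exceeds $16$ times this norm with probability at most $16^{-\ell}\le T^{-4}$.
\end{proof}

\subsection{Estimating the predictor}
\textbf{Step a): removing the quantization.} Condition on $\mc F_{t_1-1}$, and assume $\|e_t\|\le E$ for $t<t_1$. Then $\tilde K$ is a fixed matrix that satisfies~\eqref{eq:Kgood}, and $x_{t_1}=O(E)$. Consider the \emph{ideal loop} with the same $x_{t_1}$, $\tilde K$, noise and probes, but with exact measurements and inputs. It is a linear periodic system. It is exponentially stable, because
\[
\mc O(A^{2n}+\mc C\tilde K\mc O)=(\Phi+H\tilde K)\mc O .
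\]
Let $\zeta_t=(y_t,u_t)$ denote its signals, and let $\phi_t=(\zeta_{t-1},\dots,\zeta_{t-h})$. By stability, $\phi_t$ has $L^{2\ell}$ norm $\tO(1)$. On $\mc E$, the ideal signals are $O(E)$ and differ from the actual ones by $O(1/T)$.

The circuit first computes $\tilde K$ to accuracy $1/T$ from the measurements that define it. This gives approximations $\hat\phi_t=\phi_t+\tO(1/T)$. Both $\hat\phi_t$ and $\hat y_t$ are linear in $\psi_t$, with coefficients that depend on $t$ only through $t\bmod 2n$. So the $G_j$ determine
\[
\hat V=\sum_{t\in\mc I}\hat\phi_t\hat\phi_t\tp,\qquad\hat W=\sum_{t\in\mc I}\hat y_t\hat\phi_t\tp .
\]

\textbf{Step b): excitation.} Let $w_t$ stack $(e_s,\omega_s)$ for $s=t-1,\dots,t-h$. In the ideal loop, $e_s=y_s-Cx_s$, and~\eqref{eq:predictor} expresses $x_s$ through $x_{t-h}$ and $\zeta_{t-h},\dots,\zeta_{s-1}$. Also, $\omega_s$ equals $u_s$ minus a bounded linear function of earlier outputs. Hence
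\[
w_t=\mc T_t\phi_t+(\text{an }\mc F_{t-h-1}\text{-measurable vector}),
\]
where $\mc T_t$ is a fixed unit triangular matrix with entries $O(1)$. Thus $\|\mc T_t\|=O(h)$. The vector $w_t$ is independent of $\mc F_{t-h-1}$ and has covariance at least $\sigma^{-2}I$. For a constant $c>0$, it follows that
\[
\mathbb E[\phi_t\phi_t\tp\mid\mc F_{t-h-1}]\succeq\sigma^{-2}(\mc T_t\tp\mc T_t)^{-1}\succeq ch^{-2}I.
\]
Apply Lemma~\ref{lem:conc} to the entries of $\phi_t\phi_t\tp-\mathbb E[\phi_t\phi_t\tp\mid\mc F_{t-h-1}]$ and of $e_t\phi_t\tp$. Except with probability $O(T^{-3})$, we get
\[
\hat V\succeq\tfrac c2\tau h^{-2}I,\qquad\sum_{t\in\mc I}e_t\phi_t\tp=\tO(\sqrt\tau).
\]

\textbf{Step c): least squares.} Let $M_k=C\bar A^{k-1}[L\;\;B]$ and $M=[M_1\cdots M_h]$. By~\eqref{eq:predictor}, the ideal loop satisfies $y_t=M\phi_t+e_t+C\bar A^hx_{t-h}$. Therefore $\hat W=M\hat V+\tO(\sqrt\tau)$, and $\hat M=\hat W\hat V^{-1}$ is within $\tO(T^{-1/4})$ of $M$.

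\subsection{Computing the controller}
\textbf{Step d): realization.} We use the Ho--Kalman construction~\cite{HK}. The triple $(\bar A,[L\;\;B],C)$ is minimal, because $\bar A$ differs from $A$ by a term that is both an output injection and a state feedback through $[L\;\;B]$. Let $\bar{\mc O},\bar{\mc C}$ be its observability and controllability matrices. Then
\[
\mc H_0=(M_{i+j-1})_{i,j\le n}=\bar{\mc O}\bar{\mc C},\qquad\mc H_1=(M_{i+j})_{i,j\le n}=\bar{\mc O}\bar A\bar{\mc C}.
\]
By compactness, the largest absolute $n\times n$ minor of $\mc H_0$ is bounded below. The circuit selects the rows $I$ and columns $J$ of the largest estimated minor. For large $T$, the matrix $\mc H_0[I,J]$ then has a bounded inverse, and so does its factor $\Xi=\bar{\mc O}[I,:]$. We have:
\begin{itemize}
\item $\Xi\bar A\Xi^{-1}=\mc H_1[I,J]\,\mc H_0[I,J]^{-1}$;
\item $\Xi[L\;\;B]$ is the first block column of $\mc H_0[I,:]$;
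\item $C\Xi^{-1}$ is the first block row of $\mc H_0[:,J]\,\mc H_0[I,J]^{-1}$.
\end{itemize}
Applying these formulas to $\hat M$, and using $A=\bar A+LC$, gives $\theta$ in the coordinates $\Xi x$ with error $\tO(T^{-1/4})$.

\textbf{Step e): Riccati equation.} The estimates lie in a fixed compact set of minimal systems. The stabilizing solution $P$ is smooth on the open set of minimal systems, by the implicit function theorem. So the controller~\eqref{eq:opt} of the estimated system also has error $\tO(T^{-1/4})$.

To compute it, let $P_k$ be the value matrix of the noiseless $k$-step problem for the estimated system. On the compact set, $cI\preceq P_n\preceq P_k\preceq P\preceq c'I$ for $k\ge n$. Along a $k$-step optimal trajectory, the remaining cost therefore shrinks by a factor $1-c/c'$ in every $n$ steps. Switching to the infinite-horizon law at the start of the last complete group of $n$ steps shows that $P-P_k$ decays geometrically. Thus $k=O(\ell)$ gives accuracy $1/T$, and $P_k$ comes from a least squares problem of size $O(\ell)$. Finally, round the controller to $O(\ell)$ bits.

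Every step is rational linear algebra on $\tO(1)$ numbers of $\tO(1)$ bits. It runs in time polynomial in $\ell$, so it has a circuit with $\tO(1)$ gates. \hfill$\qedsymbol$

\section{Proof of Lemma~\ref{lem:window}}\label{app:window}

We omit the hats on the controller matrices.

\textbf{Step a): a gap.} Gaussian elimination with complete pivoting gives $A_c^N=W_1\,\mathrm{diag}(d_1,\dots,d_n)W_2$. Up to permutations, $W_1$ and $W_2$ are unit triangular with entries of magnitude at most one. So they and their inverses are $O(1)$.

Let $\alpha$ be a power of two in $[2\ell/N,4\ell/N)$. For large $T$, $(1+\alpha)^N\ge2^{\alpha N}\ge T^2$. For each $i$, at most one of the $n+1$ numbers $\lambda=(1+\alpha)^j$, $0\le j\le n$, puts $\lambda^N|d_i|$ in the interval $(1/T,T)$. Choose a $\lambda$ that does so for no $i$, and set $F=\lambda A_c=A_c+O(\ell/N)$.

Now suppose that $A_c$ ranges over a compact set with no eigenvalue on the unit circle. Its powers then contract the stable subspace and expand the unstable one at uniform exponential rates. So every singular value of $A_c^N$ is exponentially small or exponentially large in $N$. The $|d_i|$ agree with these singular values up to order and constant factors. Hence $\lambda=1$ works with some $N=O(\ell)$.

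In both cases, change coordinates by $W_1$, which affects the error bounds only by constants. Then $F^N=\Omega W$, where $W=W_2W_1$ and $\Omega$ is diagonal. Each diagonal entry of $\Omega$ is \emph{large} (magnitude at least $T$) or \emph{small} (magnitude at most $1/T$).

\textbf{Step b): an even matrix.} Define $Z$ by rounding the entries in the large rows of $F^N$ to the nearest even integers, and by setting the small rows to zero. Let $\Omega^+$ invert the large entries of $\Omega$ and be zero elsewhere. Put $X=W^{-1}\Omega^+(Z-F^N)$. Then $F^N(I+X)$ agrees with $Z$ in the large rows, and with $F^N$ in the small rows. Hence
\begin{equation}\label{eq:Z}
X=O(1/T),\qquad Z=F^N(I+X)+O(1/T).
\end{equation}

\textbf{Step c): the perturbed controller.} Let $\langle\cdot\rangle$ round matrix entries to multiples of $2^{-2\ell}$. With $\chi_0=0$ and $0\le j<N$, define
\begin{align*}
\chi_{k+1}&=Z\chi_k+\sum_{i<N}\langle F^{N-1-i}B_c\rangle\hat y_{kN+i},\\
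u^c_{kN+j}&=\langle C_cF^j(I+X)\rangle\chi_k+\sum_{i<j}\langle C_cF^{j-1-i}B_c\rangle\hat y_{kN+i}+\langle D_c\rangle\hat y_{kN+j}.
\end{align*}
Set $\xi_{kN}=(I+X)\chi_k$, and $\xi_{t+1}=F\xi_t+B_c\hat y_t$ whenever $t+1$ is not a multiple of $N$. Since $\|\chi_k\|\le2\|\xi_{kN}\|$ and $N2^{-2\ell}\le1/T$, we get
\[
u^c_t=C_c\xi_t+D_c\hat y_t+O(\nu_t/T).
\]
For $t+1=(k+1)N$, \eqref{eq:Z} gives $\chi_{k+1}=F\xi_t+B_c\hat y_t+O(\nu_t/T)$. The same estimate then holds for $\xi_{t+1}=(I+X)\chi_{k+1}$. Together with $F-A_c=\tO(T^{-1/4})$, this proves~\eqref{eq:shadow}.

\textbf{Step d): the window.} Expand $u^c_{kN+j}/\Lambda$ in the integers $\bar y_s$. The coefficients depend only on $j$ and the lag, and they are multiples of $2^{-4\ell}\Delta/\Lambda=2^{-b}$. The coefficient of $\bar y_{(k-1-l)N+i}$, for $l\ge0$, is
\[
(\Delta/\Lambda)\,\langle C_cF^j(I+X)\rangle\,Z^l\,\langle F^{N-1-i}B_c\rangle.
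\]
The entries of $Z^l$ are divisible by $2^l$, so this is an integer matrix for $l\ge b$. Taking the $\gamma_{j,k}$ to be the fractional parts of the remaining coefficients proves~\eqref{eq:window}.

\textbf{Step e): circuit size.} Compute the powers of $A_c$ and $F$ in the original dyadic coordinates, and change coordinates afterwards. All rounded matrices and $Z$ are then obtained by $O(N)$ arithmetic operations on integers of $\tO(N)$ bits. Fast multiplication and division take $\tO(N)$ gates each~\cite[Ch.~8, 9]{GG}. After scaling to integers, the $O(bN^2)$ final products are needed only modulo $2^b$, and each takes $\tO(1)$ gates. \hfill$\qedsymbol$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Both systems have the same $P>1$, and $\Gamma=P/(1+P)$. So $u_t^*=\mp gy_t$ with $g=\Gamma/2\in(1/4,1/2)$. At depth zero,
\[
u_t=[\alpha_t\bar y_t+\alpha'_t]_\Lambda,
\]
where $\alpha_t$ depends only on the coins and $\alpha_t'$ is determined by the past. Given the past, $y_t$ is Gaussian with mean $x_t$ and unit variance.

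Let $\epsilon=1/100$. Call a slope $\alpha$ \emph{good for} $s\in\{g,-g\}$ if there are $x$ and $\alpha'$ such that the set
\[
\mc Y=\big\{y:\ \big|[\alpha\lfloor y/\Delta+1/2\rfloor+\alpha']_\Lambda-sy\big|\le\epsilon\big\}
\]
has probability at least $1-\epsilon$ under the Gaussian law with mean $x$ and unit variance.

\textbf{Step a): no slope is good for both $g$ and $-g$.} Let $\alpha$ be good for $s$. The density exceeds $1/20$ on $[x-2,x+2]$, so $\mc Y$ misses a part of this interval of length at most $20\epsilon$.

The input is constant on each quantization cell, so $\mc Y$ meets each cell in length at most $2\epsilon/g\le8\epsilon$. If $\Delta>1/2$, at most nine cells meet the interval. This would give $4\le92\epsilon$, which is false. So $\Delta\le1/2$. Put $j=\lfloor1/\Delta\rfloor$ and $d=j\Delta\in(1/2,1]$.

Since $40\epsilon<3$, there is $y\in[x-2,x+1]$ with both $y$ and $y+d$ in $\mc Y$. Their quantized values differ by exactly $j$, so
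\[
\mathrm{dist}(\alpha j-sd,\Lambda\mathbb Z)\le2\epsilon.
\]
The set $\mc Y$ also contains two points at distance at least $3$, which forces $\Lambda\ge3g-2\epsilon$. If $\alpha$ were good for both signs, then $\mathrm{dist}(2gd,\Lambda\mathbb Z)\le4\epsilon$. But $g<2gd\le2g$, so this distance is at least $g-2\epsilon>4\epsilon$.

\textbf{Step b): many wrong inputs.} By Step a), one of the two systems has the following property with probability at least $1/2$ over the coins. At no fewer than $T/4$ times $t<T/2$, the slope $\alpha_t$ is not good for its optimal gain. Fix this system and such coins. At each of these times, $|u_t-u_t^*|>\epsilon$ with conditional probability at least $\epsilon$. By Azuma's inequality, with probability $1-o(1)$,
\[
\sum_{t<T/2}|u_t-u_t^*|^2\ge\epsilon^3T/8.
\]

\textbf{Step c): regret.} With probability $1-o(1)$, we have $\sum_{t<T}e_t^2\le2T$. If also $\Reg_T\le T$, then $\sum_{t<T}x_t^2\le c'T$ for a constant $c'$. Stop the martingale $\sum\mathsf m_t$ before the predictable sum $\sum_{i\le t}x_i^2$ exceeds $c'T$. The stopped martingale has variance $O(T)$. By Doob's inequality, its magnitude stays below $T^{2/3}$ with probability $1-o(1)$.

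On these events, if $\Reg_T\le T$, some $t\in[T-\lceil\sqrt T\rceil,T)$ has $x_t^2\le c'\sqrt T$. Stage costs are nonnegative and $\Psi\ge1$. Applying~\eqref{eq:square} at this $t$ gives
\[
\Reg_T\ge\Reg_t-O(\sqrt T)\ge\epsilon^3T/8-O(T^{2/3}).
\]
All estimates are uniform in the protocol. Hence $\Reg_T\ge\epsilon^3T/16$ with probability at least $1/2-o(1)$. \hfill$\qedsymbol$

\end{document}
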